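# A one-variable proof of the maximum-likelihood theorem for SHAPE-Seq

Claude

*Autonomous unpublished manuscript*

**Aviran et al. gave explicit estimates for their Poisson model of SHAPE-Seq. They proved that these estimates uniquely maximize the likelihood, provided that each channel contains a complete fragment, the estimated reactivities are nonnegative, and the estimated rate is positive. We give a shorter, self-contained proof under the same hypotheses. A substitution that is classical in survival analysis turns the likelihood into a product of one-variable functions $t^s(1-t)^r$, and the sign of one derivative then gives both optimality and uniqueness. No Lagrange multipliers, coupled equations, Hessians, or separate cases for zero counts are needed. Still assuming a complete fragment in each channel, the same derivative also gives the known closed-form solution when some estimated reactivities are negative and at least one is positive.**

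chemical mapping | maximum likelihood | polymerase drop-off | product-limit estimator

SHAPE-Seq measures the flexibility of an RNA's nucleotides by recording where reverse transcriptase (RT) stops on chemically modified copies of the molecule (1). Because RT also stops on its own, the treated sample, or (+) channel, is compared with an untreated (−) channel. Aviran et al. (2) modeled the two channels jointly. Their main result, Theorem 1 of ref. 2, says that three explicit formulas give the unique maximum-likelihood (ML) estimate whenever their output is feasible.

We know of two proofs of this theorem. The original one (2) appeals to Lagrange multipliers to maximize over two probability simplices, and then recovers the parameters through two auxiliary sequences. The second, by Aviran, Lucks, and Pachter (3), splits the log-likelihood into one bivariate function per site. It solves a coupled pair of stationarity equations, appeals to the Hessian and to the behavior at the boundary, and treats zero counts separately. That work also finds the ML estimate when the original formulas are infeasible. Later papers extend the modeling to multiple isoforms (4) and to RT-induced mutations (5).

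In this work, we remove the coupling before optimizing. If each channel is described by its own probabilities of reading through each site, no two variables interact, and only a one-variable problem remains. The device is not ours. It underlies the product-limit estimator of Kaplan and Meier (6), and Dykstra, Kochar, and Robertson (7) used it to estimate distributions with ordered hazard rates. Separation by sites is already in ref. 3. Our contribution is the short proof that results from applying the device to the likelihood of ref. 2. No result from any of these papers is assumed.

## Modeling the Control Channel

We recall the model of ref. 2. The molecule has sites $1,\dots,n$, listed in the order in which RT meets them. A read either stops at a site $k\le n$ or is a complete fragment, which we index by $k=n+1$. Empty sums equal $0$, empty products equal $1$, and $0^0=1$.

On reaching site $k$, RT drops off naturally with probability $\gamma_k$. With $\Gamma=(\gamma_1,\dots,\gamma_n)$, the outcomes in the (−) channel have probabilities

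$$p_k=\gamma_k\prod_{i=1}^{k-1}(1-\gamma_i)\quad(k\le n),\qquad p_{n+1}=\prod_{i=1}^{n}(1-\gamma_i).\tag{1}$$

## Modeling the Treated Channel

In the (+) channel, each molecule receives a Poisson number of modifications with mean $c$. These are placed according to a distribution $\Theta=(\theta_1,\dots,\theta_n)$ of relative reactivities. The outcome probabilities are

$$w_k=e^{c\left(\sum_{l=k}^{n}\theta_l-1\right)}\prod_{i=1}^{k-1}(1-\gamma_i)-e^{c\left(\sum_{l=k+1}^{n}\theta_l-1\right)}\prod_{i=1}^{k}(1-\gamma_i)\quad(k\le n),\tag{2}$$

and $w_{n+1}=e^{-c}\prod_{i=1}^{n}(1-\gamma_i)$.

Let $X_k\ge0$ and $Y_k\ge0$ be the numbers of reads with outcome $k$ in the (+) and (−) channels, respectively. The likelihood, Eq. 16 of ref. 2, is

$$\mathcal L(\Theta,\Gamma,c)=\prod_{k=1}^{n+1}w_k^{X_k}\,p_k^{Y_k}.\tag{3}$$

We call $(\Theta,\Gamma,c)$ *feasible* if every $\theta_k\ge0$, $\sum_k\theta_k=1$, $\Gamma\in[0,1]^n$, and $c>0$.

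## Maximum-Likelihood Estimation

As in ref. 2, we assume that $X_{n+1},Y_{n+1}>0$. The numbers of reads that reach position $k$,

$$A_k=\sum_{i=k}^{n+1}X_i,\qquad B_k=\sum_{i=k}^{n+1}Y_i\qquad(1\le k\le n+1),$$

are then all positive. In this notation, Eqs. 17–19 of ref. 2 read as follows.

**Algorithm 1:**

1. Set $\hat c=\log(Y_{n+1}/B_1)-\log(X_{n+1}/A_1)$.
2. For $1\le k\le n$, set $\hat\gamma_k=Y_k/B_k$.
3. For $1\le k\le n$, set $\hat\theta_k=\rho_k/\hat c$, where $\rho_k=\log(1+X_k/A_{k+1})+\log(1-\hat\gamma_k)$.

**Theorem 1** (Aviran et al., ref. 2)**.** *Let $X_{n+1},Y_{n+1}>0$. If $\hat c>0$ and $\hat\theta_k\ge0$ for every $k$, then $(\hat\Theta,\hat\Gamma,\hat c)$ is feasible and is the only feasible triple that maximizes $\mathcal L$.*

**Proof:** For a feasible triple, put $a_k=(1-\gamma_k)e^{-c\theta_k}$ and $b_k=1-\gamma_k$. Both lie in $[0,1]$. Because $\sum_l\theta_l=1$, Eq. **2** says that $w_k=a_1\cdots a_{k-1}(1-a_k)$, and also $w_{n+1}=a_1\cdots a_n$. By Eq. **1**, the $p_k$ have the same form with $b$ in place of $a$. Collecting powers gives

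$$\mathcal L=\prod_{k=1}^{n}a_k^{A_{k+1}}(1-a_k)^{X_k}\cdot b_k^{B_{k+1}}(1-b_k)^{Y_k}.\tag{4}$$

Each of these $2n$ factors has the form $t^s(1-t)^r$ with $s>0$ and $r\ge0$. This function is continuous on $[0,1]$ and positive on $(0,1)$, where

$$\frac{d}{dt}\log\left[t^s(1-t)^r\right]=\frac{s-(s+r)t}{t(1-t)}.\tag{5}$$

It therefore increases strictly up to $t=s/(s+r)$ and decreases strictly beyond that point. Hence $\mathcal L$ is at most the product of the $2n$ positive maxima, with equality exactly when $a_k=A_{k+1}/A_k$ and $b_k=B_{k+1}/B_k$ for all $k$. Equivalently, equality holds exactly when

$$\gamma_k=\hat\gamma_k\quad\text{and}\quad c\,\theta_k=\log\frac{A_k}{A_{k+1}}-\log\frac{B_k}{B_{k+1}}=\rho_k\qquad(1\le k\le n).\tag{6}$$

The sum of the $\rho_k$ telescopes to $\hat c$, so $\sum_k\hat\theta_k=1$. Thus $(\hat\Theta,\hat\Gamma,\hat c)$ is feasible, and it satisfies Eq. **6**. Conversely, if a feasible triple satisfies Eq. **6**, summing over $k$ gives $c=\hat c$, and then $\Theta=\hat\Theta$. ∎

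This completes the proof of the main theorem. Ref. 3 also handles data for which some $\rho_k$ is negative, so we check that the simplification does not lose that case. The following estimate is the one found there.

**Algorithm 2:**

1. Set $\rho_k^+=\max\{0,\rho_k\}$ and $c^\star=\sum_{k=1}^n\rho_k^+$.
2. Set $\gamma_k^\star=Y_k/B_k$ if $\rho_k\ge0$, and $\gamma_k^\star=(X_k+Y_k)/(A_k+B_k)$ if $\rho_k<0$.
3. If $c^\star>0$, set $\theta_k^\star=\rho_k^+/c^\star$.

**Theorem 2** (cf. refs. 3 and 7)**.** *Let $X_{n+1},Y_{n+1}>0$. If $c^\star>0$, then $(\Theta^\star,\Gamma^\star,c^\star)$ is the only feasible triple that maximizes $\mathcal L$. If $c^\star=0$, no feasible triple maximizes $\mathcal L$.*

**Proof:** Every feasible triple has $0\le a_k\le b_k\le1$. Fix $k$ and maximize the $k$th term of Eq. **4** over the triangle $0\le a\le b\le1$. By Eq. **5**, its two factors peak at $\hat a=A_{k+1}/A_k$ and $\hat b=B_{k+1}/B_k$, and we have $\rho_k=\log(\hat b/\hat a)$.

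If $\rho_k\ge0$, then $(\hat a,\hat b)$ lies in the triangle and is the unique maximizer.

If $\rho_k<0$, then $\hat b<\hat a$. A maximizer $(a,b)$ exists by compactness, and the maximum is positive. Suppose that $a<b$. If $a<\hat a$, raising $a$ slightly increases the term. Otherwise $b>a\ge\hat a>\hat b$, and lowering $b$ slightly increases it. Both are impossible, so $a=b$. On this diagonal the term equals $b^{A_{k+1}+B_{k+1}}(1-b)^{X_k+Y_k}$, which by Eq. **5** is maximized only at $b=1-\gamma_k^\star$.

In both cases, the unique maximizer is given by $b=1-\gamma_k^\star>0$ and $a=be^{-\rho_k^+}$. Let $M$ be the product of the $n$ maxima. Then $\mathcal L\le M$, with equality exactly when $\Gamma=\Gamma^\star$ and $c\theta_k=\rho_k^+$ for all $k$. Summing over $k$ forces $c=c^\star$.

If $c^\star>0$, the only feasible solution is therefore $(\Theta^\star,\Gamma^\star,c^\star)$. If $c^\star=0$, there is no feasible solution. In that case $\mathcal L(\Theta,\Gamma^\star,c)\to M$ as $c\to0$ for any distribution $\Theta$, so the supremum is not attained. ∎

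## Interpretation

The numbers $a_k$ and $b_k$ are the probabilities that RT, having reached site $k$, reads through it in the (+) and (−) channels. Theorem 1 estimates each by the observed fraction of reads that do so. The log-ratio of the two fractions estimates $c\theta_k$, the mean number of modifications at the site.

The choice of variables is what shortens the proof. Ref. 3 works with $\gamma_k$ and $\beta_k=1-e^{-c\theta_k}$, which are tied together by the term $X_k\log[1-(1-\gamma_k)(1-\beta_k)]$. In our variables this term is $X_k\log(1-a_k)$, and the bivariate problem disappears.

Using the sign of the derivative, instead of its zeros, removes the remaining case analysis. For example, take $n=2$, $X=(4,2,2)$, and $Y=(2,0,6)$. The hypotheses of Theorem 1 hold, with $\hat c=\log3$ and $\hat\Gamma=(1/4,0)$. This maximum lies on the boundary and is not a stationary point, so solving stationarity equations does not find it. Eq. **5** covers it as the instance $r=0$.

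## Discussion

We have proved the main theorem of ref. 2 with its hypotheses and conclusion unchanged, using one substitution, one derivative, and one telescoping sum. The gain over refs. 2 and 3 comes from removing steps, and we claim no new estimator or statistical technique. In particular, the constraints $a_k\le b_k$ say that the two fragment-length distributions have ordered hazard rates. The estimate in Theorem 2 is thus a two-sample instance of the estimator in ref. 7, although our proofs use none of the theory of order-restricted inference.

The two auxiliary theorems of ref. 2 concern individual steps of an iterative optimization routine, and we have not reproved them. As observed in ref. 3, the closed-form solution makes that routine unnecessary.

---

1. Lucks JB, et al. (2011) Multiplexed RNA structure characterization with selective 2′-hydroxyl acylation analyzed by primer extension sequencing (SHAPE-Seq). *Proc Natl Acad Sci USA* 108:11063–11068.
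2. Aviran S, et al. (2011) Modeling and automation of sequencing-based characterization of RNA structure. *Proc Natl Acad Sci USA* 108:11069–11074.
3. Aviran S, Lucks JB, Pachter L (2011) RNA structure characterization from chemical mapping experiments. *Proc 49th Allerton Conference on Communication, Control, and Computing*; arXiv:1106.5061.
4. Li B, Tambe A, Aviran S, Pachter L (2017) PROBer provides a general toolkit for analyzing sequencing-based toeprinting assays. *Cell Syst* 4:568–574.
5. Yu AM, Evans ME, Lucks JB (2018) Estimating RNA structure chemical probing reactivities from reverse transcriptase stops and mutations. *bioRxiv*, 10.1101/292532.
6. Kaplan EL, Meier P (1958) Nonparametric estimation from incomplete observations. *J Am Stat Assoc* 53:457–481.
7. Dykstra R, Kochar S, Robertson T (1991) Statistical inference for uniform stochastic ordering in several populations. *Ann Stat* 19:870–888.
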